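# On unwrapping modulo 1 samples of a function without denoising them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:[0,1]^d\to\mathbb R$ be an unknown function with Hölder smoothness $\beta$ and a large Hölder constant $M$, observed on a grid through $y_x=(f(x)+\eta_x)\bmod 1$. Existing guarantees for recovering $f$ first denoise the mod 1 samples and then unwrap them. Denoising requires an effective sample size $N$ of order $M^{d/\beta}$. We show that recovering $f$ can require far less. A Lipschitz function can be recovered with vanishing relative error if and only if $N\gg M^{d/2}$, by a single-stage least-squares method that runs in near-linear time. For every $\beta\ge1$ the critical size is $M^{d/\max\{2,\beta\}+o(1)}$. For Gaussian noise of bounded variance mixed with uniform outliers, we determine the minimax error up to a factor $M^{o(1)}$ for all $\beta$ and $d$. For heavy Gaussian noise on the line we find a different rate, and prove it optimal near the threshold when $5/6<\beta\le1$.

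## 1 Introduction

A function is often observed only through its values modulo 1. Self-reset analog-to-digital converters fold the input voltage whenever it leaves their range [2]. In radar interferometry, terrain height is measured as an angle and must be recovered by *phase unwrapping* [10]. The functions of interest wrap around many times, and the basic question is how much noise can be tolerated for a given number of wraps.

Cucuringu and Tyagi [5, 6] proposed denoising the mod 1 samples on the unit circle and then unwrapping the result. Later guarantees follow this plan. Tyagi [18] analysed the denoising stage on general graphs. Fanuel and Tyagi [8] showed that the two stages recover an $M$-Lipschitz function from $n$ samples at the classical rate once $n/\log n\gtrsim M^d$. They treated smoother functions on the line in [9].

A condition of this kind is necessary for denoising, since each cell on which $f$ varies by one period needs an informative sample. The concluding section of [5] suggests looking for single-stage methods, and one might expect these to meet the same barrier. We show that they need not. The range of $f$ has order $M$, so an estimate can be off by many periods and still have small relative error. Such an estimate needs only slopes, and slopes are revealed by close *pairs* of informative samples. Among $N$ such samples there are about $N^2/M^d$ close pairs.

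Several of our ingredients are classical. Lag products are standard frequency estimators [14]. Local frequency estimates, also with successive demodulation, have been used for unwrapping [16, 7], and least squares on wrapped differences is known to distort slopes [1]. The cubic bias of lag products underlies Kahane's formula for the winding number above Hölder exponent $1/3$ [13]; see [11] for its sharpness. Our lower bounds use the $\chi^2$ method for mixtures [12] and the erasure comparison of Polyanskiy and Wu [15].

The problem should be distinguished from denoising [3] and detecting [4] chirps, where the target is the wrapped signal. The observation in [4] that individually insignificant local statistics can be combined is close in spirit to ours.

Our contributions are the following.

1. We give a single-stage algorithm that recovers $f$ in a regime where no estimate of $f\bmod1$ beats random guessing. For Lipschitz functions it succeeds exactly when recovery is possible.
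2. We find the critical sample size for all $\beta\ge1$, under Gaussian noise with or without outliers. It is polynomially below the denoising threshold if and only if $\beta<2$.
3. For Gaussian noise of bounded variance with outliers, we find the minimax exponent for all $\beta>0$ and $d\ge1$.
4. In the setting of [5] ($d=1$, Gaussian noise), with $5/6<\beta\le1$, we find the threshold and the minimax exponent on an interval above it.

**Outline of paper.** Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the main theorem, Section 5 treats pure Gaussian noise on the line, and Section 6 lists what remains open. The lemmas are proved in the appendix.

## 2 Problem setup

Let $\mathcal X=\{1/m,\dots,1\}^d$ and $n=m^d$. We observe $y_x=(f(x)+\eta_x)\bmod1$ for $x\in\mathcal X$, with i.i.d. noise from one of two models.

1. **Gaussian noise.** $\eta_x\sim\mathcal N(0,\sigma^2)$.
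2. **Gaussian noise with outliers.** With probability $p$, $\eta_x\sim\mathcal N(0,\sigma^2)$. Otherwise $\eta_x$ is uniform on $[0,1]$.

The second model combines the two random models of [6], and the first is its case $p=1$. Throughout, $\sigma\ge\sigma_0$ for a fixed $\sigma_0>0$. Write $\mathrm e(u)=\exp(2\pi\iota u)$ and $a_k=\mathbb E\,\mathrm e(k\eta_x)=pe^{-2\pi^2\sigma^2k^2}$ for $k\ne0$. The *effective sample size* is
$$N=na_1^2=np^2e^{-4\pi^2\sigma^2}.$$

Let $\beta=l+\alpha$ with $l\ge 0$ an integer and $\alpha\in(0,1]$. The class $\mathcal H(\beta,M)$ consists of functions whose partial derivatives of orders $1,\dots,l$ are bounded by $M$, and whose derivatives of order $l$ are $\alpha$-Hölder with constant $M$. For $\beta\le1$ this is the class of [5]. We measure the root mean square error after the best global shift:
$$\|u\|_*^2=\min_{c\in\mathbb R}\frac1n\sum_{x\in\mathcal X}(u(x)-c)^2,\qquad R=\inf_{\widehat f}\sup_{f\in\mathcal H(\beta,M)}\mathbb E\|\widehat f-f\|_* .$$
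The zero estimator has error $O(M)$, so *recovery* means $R=o(M)$. For denoising, let $R_w$ be the minimax expected wrap-around distance between an estimate and $f(x)\bmod1$, averaged over $\mathcal X$. Random guessing achieves $1/4$.

We let $M\to\infty$ with $d,\beta$ fixed, while $m,\sigma,p$ may depend on $M$. All these parameters are known. Unless stated otherwise, we assume that for fixed $\kappa,\varepsilon>0$,
$$N=M^{\kappa+o(1)},\qquad m\ge M^{\max\{1,1/\beta\}+\varepsilon}.\tag{2.1}$$
The second condition makes neighbouring clean samples close, which excludes aliasing. Our results involve the exponents
$$(\kappa_*,\omega)=\begin{cases}\big(\frac{d+2}{2\beta}-1,\ d+2\beta-2\big),&\beta\le1,\\[2pt] \big(\frac d2,\ d(2-\beta)\big),&\beta\ge1.\end{cases}$$
Note that $\kappa_*<d/\beta$ if and only if $\omega>0$. When $\kappa_*<\kappa<d/\beta$, we set
$$r_*=(M^{\kappa_*}/N)^{2/\omega}.$$
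Then $M^{-1/\beta+c}\le r_*\le M^{-c}$ for some $c>0$.

**Notation.** Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on fixed parameters. The parameter $\delta>0$ is small and fixed, and constants multiplying $\delta$ in an exponent do not depend on it. For a cube $Q$, $|Q|$ is its number of grid points and $x_Q$ is their barycentre. Sums over $x\in Q$ run over these points. We write $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for mutual information, relative entropy and total variation.

## 3 Least-squares on lag products in the angular domain

For $x\neq x'$, the product $\mathrm e(y_{x'})\overline{\mathrm e(y_x)}/a_1^2$ is unbiased for $\mathrm e(f(x')-f(x))$. For nearby points the imaginary part of the latter is close to $2\pi(f(x')-f(x))$. We never project such estimates onto the unit circle. Their errors are then very large but centred, and least squares averages them out.

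Fix $K\ge1$. By solving a Vandermonde system, choose $c_1,\dots,c_K$ such that
$$\Big|\sum_{k=1}^Kc_k\sin(2\pi ku)-u\Big|\lesssim|u|^{2K+1},\qquad u\in\mathbb R.\tag{3.1}$$
Let $t\le1/2$ be a multiple of $1/m$. The *blocks* are the cubes $t(v+(0,1]^d)\subset[0,1]^d$ with $v\in\mathbb Z^d$. They form a grid graph, whose incidence matrix we denote by $T$.

Suppose we have a preliminary slope field $\mathbf b(\cdot)$, which may be zero. If $Q'$ is the translate of $Q$ by $t$ in direction $i$, put $\mathbf b=\mathbf b(x_Q)$ and
$$z_{Q,k}(\mathbf b)=\frac1{a_k|Q|}\sum_{x\in Q}\mathrm e\big(k(y_x-\mathbf b\cdot x)\big),\qquad D_{QQ'}=tb_i+\sum_{k=1}^Kc_k\operatorname{Im}\Big(z_{Q',k}(\mathbf b)\,\overline{z_{Q,k}(\mathbf b)}\Big).\tag{3.2}$$

> **Algorithm 1** (single-stage recovery).
> **Input:** $(y_x)$, scales $t\le r\le1$, order $K$, slope field $\mathbf b$.
> 1. Compute $D_{QQ'}$ on every edge.
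> 2. Compute the minimum norm least-squares solution $\widehat F=T^\dagger D$ of the system $F_{Q'}-F_Q=D_{QQ'}$.
> 3. For each $x$, take a cube $U(x)$ of blocks with side $\asymp r$, within distance $O(r)$ of $x$.
>
> **Output:** $\widehat f(x)=\operatorname{avg}_{Q\subset U(x)}\widehat F_Q+\mathbf b(x)\cdot(x-x_{U(x)})$, clipped to $[-CM,CM]$.

Step 2 is a discrete Poisson equation, so the running time is $O(n\log n)$ [10]. Let $f_Q$ be the mean of $f$ over the grid points of $Q$. Let $\Gamma(r)$ equal $1$, $\log(2/r)$ or $r^{1-d/2}$ for $d=1$, $d=2$ or $d\ge3$ respectively.

**Lemma 1.** *Let $K=1$ or let $\sigma$ be bounded, and let $\mathbf b$ be deterministic. Suppose that $f(x)-\mathbf b(x_Q)\cdot x$ oscillates by at most $\Omega$ on each $Q\cup Q'$. Put $\nu=1+1/(Nt^d)$.*

*(a) We have $|\mathbb ED_{QQ'}-(f_{Q'}-f_Q)|\lesssim\Omega^{2K+1}$. For fixed $q\ge2$ and any edge weights $\mathbf u$, we have $\|\langle\mathbf u,D-\mathbb ED\rangle\|_{L^q}\lesssim\nu\|\mathbf u\|_2$.*

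*(b) If $|f(x')-f(x)-\mathbf b(x)\cdot(x'-x)|\le A$ for all $x$ and all $x'\in U(x)$, then*
$$\mathbb E\|\widehat f-f\|_*\lesssim A+\Gamma(r)\big(\nu t^{d/2-1}+\Omega^{2K+1}/t\big).$$

### 3.1 Refining the slopes

For $\beta\le1$ we take $\mathbf b=0$. For $\beta>1$, a good slope field allows larger blocks, which reduce the variance and in turn improve the slope field.

Each round uses fresh data. For fixed $J$, consider the $J$ disjoint sub-grids on which all coordinates of $mx$ have the same given residue mod $J$. Lemma 1 holds on each of them, with the same proof, when $t$ is a multiple of $J/m$.

**Lemma 2.** *Let $1<\beta<2$ and $d/2<\kappa<d/\beta$. There is a deterministic $r\in[r_*,r_*M^{O(\delta)}]$ with the following property. From at most $1/\delta$ sub-grids one can compute a field $\mathbf b$ such that $\sup_x|\mathbf b(x)-\nabla f(x)|\lesssim Mr^{\beta-1}$ with probability $1-O(1/M)$.*

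## 4 Analysis for Gaussian noise with or without outliers

**Theorem 1.** *Let $\beta>0$ and $d\ge1$, and assume (2.1).*

1. *If $\kappa>d/\beta$, then $R=M^{o(1)}(M^{d/\beta}/N)^{\beta/(2\beta+d)}$.*
2. *If $\kappa_*<\kappa<d/\beta$ and $\sigma$ is bounded, then*
$$R=M^{1+o(1)}\times\begin{cases}r_*^{\beta-1/2},&d=1,\\ r_*^{\beta},&d\ge2.\end{cases}$$
*The lower bound also holds for unbounded $\sigma$.*
3. *If $\kappa<\min\{\kappa_*,d/\beta\}$, then $R\asymp M$.*
4. *If $N=o(M^{d/\beta})$, then $R_w\to1/4$.*

For Lipschitz functions the threshold is sharp up to constants.

**Theorem 2.** *Let $\beta=1$, and replace (2.1) by $M/m\to0$. For any $\sigma\ge\sigma_0$ and any $p$, we have $R=o(M)$ if and only if $N/M^{d/2}\to\infty$.*

Since $\mathcal H(\beta,M)\subset\mathcal H(1,\sqrt dM)$ for $\beta\ge1$, the two theorems give the following.

**Corollary 1.** *Let $\beta\ge1$, with any $\sigma\ge\sigma_0$ and any $p$. Then $R=o(M)$ if $\kappa>d/\max\{2,\beta\}$, and $R\asymp M$ if $\kappa<d/\max\{2,\beta\}$.*

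We make three remarks before the proofs.

**1.** Throughout the regime of part 2, the denoising stage cannot beat random guessing. For example, take a Lipschitz image ($d=2$) and bounded $\sigma$. Up to $M^{o(1)}$, the minimax error is $M$ for $N<M$, then $M^2/N$ for $M<N<M^2$, and then $(M^2/N)^{1/4}$. The guarantee of [8] concerns only the last, classical regime.

**2.** The new regime is one of heavy noise, $N\ll n$. For Lipschitz functions under pure Gaussian noise, denoising fails beyond $4\pi^2\sigma^2\approx\log n-d\log M$. Recovery survives up to $4\pi^2\sigma^2\approx\log n-\frac d2\log M$.

**3.** The intermediate regime is absent exactly when $\beta\ge2$, or when $d=1$ and $\beta\le1/2$. In these cases the error drops from order $M$ to $o(1)$ as $\kappa$ crosses $d/\beta$.

### Proof of Theorem 1: upper bounds

The upper bound in part 3 is trivial. Part 1 uses a local polynomial phase fit.

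**Lemma 3.** *If $\kappa>d/\beta$, then $R\lesssim(M^{d/\beta}/N)^{\beta/(2\beta+d)}\sqrt{\log M}$.*

For part 2 we run Algorithm 1.

- If $\beta\le1$, take $\mathbf b=0$, $r=r_*$ and $t\asymp M^{-(1+\delta)/\beta}$.
- If $1<\beta<2$, take $\mathbf b$ and $r$ from Lemma 2, use a fresh sub-grid, and take $t\asymp M^{-1-\delta}r^{1-\beta}$. By clipping, the failure event of Lemma 2 contributes $O(1)$ to the risk.

In both cases $mt\to\infty$, $Nt^d\le1$, $\Omega\lesssim M^{-\delta}$ and $A\lesssim Mr^\beta$. The definition of $r_*$ gives
$$\nu t^{d/2-1}\lesssim N^{-1}t^{-1-d/2}\le M^{1+O(\delta)}r_*^{\beta+d/2-1}.$$
Choose $K$ so large that $\Gamma(r)\Omega^{2K+1}/t\le1$. Lemma 1(b) then gives the claimed rate up to $M^{O(\delta)}$, and $\delta$ is arbitrary.

### Proof of Theorem 1: lower bounds

We hide a large signal under a small random function $\xi$. Fix a smooth $\varphi\ne0$, compactly supported in $(0,1)^d$ and odd under $x_1\mapsto1-x_1$. Let $r\le1$ satisfy $mr\to\infty$; we always round $r$ to a multiple of $1/m$. For independent uniform signs $\theta_v$, $v\in\{0,\dots,\lfloor1/r\rfloor-1\}^d$, put
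$$g_\theta(x)=A\sum_v\theta_v\,\varphi(x/r-v),\qquad A\le cMr^\beta .$$

**Lemma 4.** *Let $f=g_\theta+\xi$, where $\xi\in\mathcal H(\beta,M/2)$ is independent of $\theta$ and $\|\xi\|_\infty=o(A)$. If the average over $v$ of $I(\theta_v;y)$ is at most $1/8$, then $R\gtrsim A$.*

By independence of the signs, $I(\theta_v;y)\le I(\theta_v;y\mid\theta_{-v})$ and $\sum_vI(\theta_v;y)\le I(\theta;y)$.

Our main choice of $\xi$ randomizes the local frequency at several scales. Take a bounded $J$, lengths $1/m\le\ell_0\le\dots\le\ell_J\le1$ with integer ratios, and bandwidths $0<B_0\le\dots\le B_J\le m$. The *level $j$ cubes* are the cubes $\ell_j(v+(0,1]^d)$ that meet $(0,1]^d$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to 1 on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$. For a level $j$ cube $V$ with centre $o_V$, let $\chi_V(x)=\chi((x-o_V)/\ell_j)$. Put
$$\xi(x)=\sum_{j=0}^J\ \sum_{V\text{ of level }j}\big(u_V+\mathbf v_V\cdot(x-o_V)\big)\chi_V(x),\tag{4.1}$$
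where all $u_V\sim U[0,1]$ and $\mathbf v_V\sim U[-B_j,B_j]^d$ are independent.

**Lemma 5.** *Suppose that $\zeta:=N\ell_0^d+\sum_{j<J}N^2(\ell_{j+1}/B_j)^d\to0$. Let $f=g+\xi$ for an arbitrary fixed function $g$.*

*(a) The relative entropy of the law of $y$ with respect to the uniform law is $O(N^2/B_J^d)$.*

*(b) Let $d=1$, fix a level $J$ interval, and keep only the terms of (4.1) supported in it. Then the relative entropy of the data on that interval with respect to the uniform law is $O(\zeta)$.*

The next lemma replaces many weak samples by a few strong ones.

**Lemma 6.** *Let $0<\sigma_1^2\le\sigma^2-\sigma_0^2/2$, and let $y'$ be mod 1 samples of $f$ with $\mathcal N(0,\sigma_1^2)$ noise. Let $\mathcal S$ contain each grid point independently with probability $\gamma=\min\{1,C_0e^{4\pi^2\sigma_1^2}N/n\}$, where $C_0$ depends only on $\sigma_0$. For any joint law of $(\theta,f)$,*
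$$I(\theta;y)\le I(\theta;y'_{\mathcal S}\mid\mathcal S).$$
*In particular, suppose that $f$ is determined by $\theta$, and that $\theta$ changes $f$ by at most $A$ and only on a cube of side $\ell\ge1/m$. Then $I(\theta;y)\lesssim N\ell^dA^2$.*

On a sparse set, local phases can be made exactly uniform. Distances in the next lemma are in the sup norm.

**Lemma 7.** *Fix $k\ge1$. For every $\ell>0$ there is a random function $\xi$, bounded by $C$ and $(C/\ell)$-Lipschitz, whose restrictions to sets more than $\ell$ apart are independent, with the following property. Suppose that each point of a finite set $\mathcal S$ has at most $k-1$ other points of $\mathcal S$ within distance $\ell$. Then $\mathcal S$ splits into groups of diameter less than $\ell$, such that the law of $(\xi(x)\bmod1)_{x\in\mathcal S}$ is invariant under adding a constant on any one group.*

**Parts 1 and 4.** For part 1 take $\xi=0$, $r\asymp(M^2N)^{-1/(2\beta+d)}$ and $A=cMr^\beta$. Lemma 6 gives $I(\theta_v;y\mid\theta_{-v})\lesssim c^2$, so Lemma 4 applies for small $c$.

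For part 4 take $f=\sum_Vu_V\chi_V$ over cubes of side $\ell=CM^{-1/\beta}$, which lies in $\mathcal H(\beta,M)$. Given the other coefficients, $f(x)\bmod1$ is a shift of $u_V$ for $x\in V$, and $I(u_V;y)\lesssim N\ell^d\to0$. By Pinsker's inequality, every estimate of $f(x)\bmod1$ has expected wrap-around error $1/4-o(1)$.

**Parts 2 and 3 for $\beta\ge1$.** Take $r=1$ in part 3 and $r=r_*M^{-C\delta}$ in part 2. Use (4.1) with
$$\ell_0\asymp M^{-(1-\delta)/\beta},\qquad\ell_J=r,\qquad B_j=M^{1-\delta}\ell_j^{\beta-1},$$
where each ratio $\ell_{j+1}/\ell_j\le M^\delta$ is a power of two and $J\le2/\delta$. The level $j$ terms have size $O(M^{1-\delta}\ell_j^\beta)$ and bounded overlap. Hence $\xi\in\mathcal H(\beta,O(M^{1-\delta}))$ and $\|\xi\|_\infty=o(Mr^\beta)$.

Since $\kappa<d/\beta$, the quantity $N\ell_0^d$ is polynomially small. Setting $\ell_{J+1}=r$, we have for all $j\le J$
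$$N^2(\ell_{j+1}/B_j)^d\le M^{2d\delta}N^2M^{-d}\ell_j^{d(2-\beta)}\longrightarrow0.\tag{4.2}$$
Indeed, for $\beta\ge2$ the worst case is $j=0$, where the bound is $O(M^{d\delta}(N\ell_0^d)^2)$. For $\beta<2$ the worst case is $j=J$. There the bound is $M^{2d\delta}N^2/M^d$ in part 3 and $M^{2d\delta}(r/r_*)^\omega$ in part 2.

Lemma 5(a) holds for each $g_\theta$, so $I(\theta;y)\lesssim N^2/B_J^d=o(r^{-d})$. Lemma 4 gives $R\gtrsim Mr^\beta$. This proves part 3, and part 2 for $d\ge2$.

For part 2 with $d=1$, errors also accumulate along the line. Let $H=\lfloor cMr^\beta\rfloor$ and $W=\lfloor1/r\rfloor$; both tend to infinity. Redefine $g_\theta$ to start at 0 and to change by $\theta_vH$ across the $v$-th interval of length $r$, along a fixed smooth step. On each of these $W$ intervals, add the terms of (4.1) supported there.

Since $H$ is an integer, the data on an interval depend only on its own sign and its own terms. The signs are therefore independent given $y$, and Lemma 5(b) gives $I(\theta_v;y)=o(1)$. With probability $1-o(1)$, at least $W/4$ intervals in the middle third of $[0,1]$ then satisfy $\mathbb P(\theta_v=1\mid y)\in[\frac14,\frac34]$.

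Let $\Lambda(u)$ be the mean of $u$ over the last third of the grid minus its mean over the first third, so that $|\Lambda(u)|\lesssim\|u\|_*$. The value $\Lambda(g_\theta)$ is $H$ times the sum of the middle signs, plus a function of the other signs. By the Berry–Esseen theorem applied given $y$, any estimate misses it by $cH\sqrt W$ with probability at least $1/2$. As $\|\xi\|_\infty=o(H)$, we obtain $R\gtrsim Mr^{\beta-1/2}$.

**Parts 2 and 3 for $\beta<1$.** Let $\ell=M^{-(1-\delta)/\beta}\le r$. Take $\xi$ from Lemma 7, and apply Lemma 6 with $\sigma_1^2=\sigma_0^2/2$. The hypothesis of Lemma 7 fails for $\mathcal S$ with probability $O(N(N\ell^d)^k)$, which is $o(1)$ for large fixed $k$.

Flipping $\theta_v$ changes $f$ by an $O(A/r)$-Lipschitz function supported in a cube of side $r$. By Lemma 7 we may subtract from this change its value at one point of each group. What remains is $O(A\ell/r)$. It is nonzero only at points within distance $\ell$ of both that cube and another point of $\mathcal S$, and the expected number of such points is $O(N^2\ell^dr^d)$.

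Shifting the Gaussian noise by a vector $\mathbf w$ costs at most $\|\mathbf w\|_2/\sigma_1$ in total variation, and $I\le\mathrm{TV}$ for a uniform sign. Hence
$$I(\theta_v;y\mid\theta_{-v})\lesssim o(1)+N\ell^{1+d/2}Ar^{d/2-1}=o(1)+M^{O(\delta)}\,\frac N{M^{\kappa_*}}\,\frac AM\,r^{d/2-1}.$$
This tends to zero for each of the following choices:

- $r=1$ and $A=cM$, in part 3;
- $r=r_*M^{-C\delta}$ and $A=cMr^\beta$, in part 2 with $d\ge2$;
- $r=1$ and $A=M^{1-C\delta}r_*^{\beta-1/2}$, in part 2 with $d=1$.

In each case $A\to\infty$, while $\|\xi\|_\infty\lesssim1$ and $\xi\in\mathcal H(\beta,O(M^{1-\delta}))$. Lemma 4 completes the proof. ∎

### Proof of Theorem 2

Suppose that $N/M^{d/2}\to\infty$. Run Algorithm 1 with $K=1$, $\mathbf b=0$ and $t\approx s/M$, where $r,s\in(0,1)$ are fixed. Lemma 1 gives
$$R/M\lesssim r+\Gamma(r)\big(s^{d/2-1}M^{-d/2}+s^{-1-d/2}M^{d/2}/N+s^2\big),$$
with a constant independent of $r$ and $s$. Let $M\to\infty$, then $s\to0$, then $r\to0$.

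Conversely, suppose that $N\lesssim M^{d/2}$ along a subsequence. Use (4.1) with $J=0$, $\ell_0=C/M$ and $B_0=1/\ell_0$. Then $\xi\in\mathcal H(1,M/2)$, $\|\xi\|_\infty\lesssim1$ and $N\ell_0^d\to0$. Lemma 5(a) bounds $I(\theta;y)$ by a constant independent of $r$. Lemma 4 with a small constant $r$ gives $R\gtrsim M$. ∎

## 5 Analysis for the Gaussian noise model on the line

When $\sigma$ is large, the higher harmonics used in (3.2) are much weaker than the first. We now show that the cubic bias of the first harmonic can then be unavoidable. Put
$$\kappa_0=\frac{4-3\beta}{3\beta-1},\qquad\kappa_1=\frac{12\beta+5}{4\beta(3\beta+2)},\qquad\mu_*=\Big(\frac{M^9}{N^{6\beta-2}}\Big)^{1/(6\beta+1)}.$$
For $5/6<\beta\le1$ we have $\kappa_0<\kappa_1<1$.

**Theorem 3.** *Let $d=1$, $p=1$, $5/6<\beta\le1$ and $n\ge M^{3/2}$. If $\kappa<\kappa_0$, then $R\asymp M$. If $\kappa>\kappa_0$, then $R=o(M)$. If $\kappa_0<\kappa\le\kappa_1$, then $R=\mu_*M^{o(1)}$.*

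For Lipschitz functions the rate is $M(M/N^2)^{2/7}$ when $1/2<\kappa\le17/20$. With outliers and bounded $\sigma$ it is $M(M/N^2)^{1/2}$. For $\beta<1$ even the two thresholds differ.

**Lemma 8.** *In the setting of Theorem 3, let $\kappa<1/\beta$. Suppose that $M^{1/(2\beta)}\le\mu\le cM$, and that for some fixed $c'>0$,*
$$\mu\le M^{-c'}\min\{M^{1/\beta},\ \mu_*,\ M^{5/(2\beta)}/N^2\}.$$
*Then $R\gtrsim\mu$.*

**Proof of Theorem 3.** The exponent of $\mu_*$ is less than 1 exactly when $\kappa>\kappa_0$. It is at most that of $M^{5/(2\beta)}/N^2$ exactly when $\kappa\le\kappa_1$, and it then exceeds $1/(2\beta)$.

Let $\kappa_0<\kappa\le\kappa_1$. Use Algorithm 1 with $K=1$, $\mathbf b=0$ and $r=t\asymp(NM^3)^{-2/(6\beta+1)}$. Then $1/n\ll t\le M^{-1/\beta}$, and Lemma 1 gives
$$R\lesssim1+N^{-1}t^{-3/2}+M^3t^{3\beta-1}\lesssim\mu_*.$$
For larger $\kappa$, adding Gaussian noise to the data shows that $R=o(M)$. Lemma 8 with $\mu=\mu_*M^{-2c'}$ and $c'$ arbitrarily small gives the matching lower bound.

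For $\kappa<\kappa_0$, use Lemma 8 with $\mu=cM$ if $\beta<1$, and Theorem 2 if $\beta=1$. ∎

## 6 Concluding remarks

Our results leave one gap. For unbounded $\sigma$, the intermediate rate is determined only in the range of Theorem 3, and so is the threshold for $\beta<1$ when $\omega>0$. The term $M^{5/(2\beta)}/N^2$ in Lemma 8 comes from correlations of four samples, which suggests that statistics of higher degree may help beyond $\kappa_1$. Other directions are adaptation to unknown $\beta$ and $M$, removing the factors $M^{o(1)}$, and testing Algorithm 1 on interferometric data.

# Supplementary material

## A Proof of Lemma 1

(a) The blocks $Q,Q'$ are disjoint, so
$$\mathbb ED_{QQ'}=tb_i+\operatorname*{avg}_{x\in Q,\,x'\in Q'}\sum_kc_k\sin\big(2\pi k[f(x')-f(x)-\mathbf b\cdot(x'-x)]\big).$$
The average of $\mathbf b\cdot(x'-x)$ is $tb_i$, and (3.1) gives the bias bound.

For independent centred variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum X_j\|_{L^q}^2\lesssim\sum\|X_j\|_{L^q}^2$. Our hypothesis gives $a_k^2|Q|\asymp Nt^d$ for $k\le K$. Hence $\|z_{Q,k}\|_{L^q}^2\lesssim\nu$, and by independence $\|D_{QQ'}-\mathbb ED_{QQ'}\|_{L^q}\lesssim\nu$. Split the edges into $2d$ matchings. The variables within a matching are independent, so the same inequality finishes (a).

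(b) Write $U=U(x)$, and let $\mathbf w$ represent the functional $F\mapsto\operatorname{avg}_UF-\operatorname{avg}F$ on block vectors. Put $\mathbf u=(T^\dagger)^\top\mathbf w$. Then
$$\operatorname{avg}_U\widehat F=\langle\mathbf u,D\rangle,\qquad\langle\mathbf u,TF\rangle=\langle\mathbf w,F\rangle,\qquad\|\mathbf u\|_2=\sup_F\frac{\langle\mathbf w,F\rangle}{\|TF\|_2}.$$
Join $U$ to the whole graph by nested cubes whose sides $s_j$, counted in blocks, double at each step except possibly the last. By the discrete Poincaré inequality, consecutive averages of $F$ differ by $O(s_j^{1-d/2}\|TF\|_2)$. Summing gives $\|\mathbf u\|_2\lesssim t^{d/2-1}\Gamma(r)$.

There are $O(t^{-d})$ edges. With $\bar f=\operatorname{avg}_Qf_Q$, part (a) and the Cauchy–Schwarz inequality give
$$\mathbb E\big|\operatorname{avg}_U\widehat F-(\operatorname{avg}_Uf_Q-\bar f)\big|\lesssim\|\mathbf u\|_2\big(\nu+t^{-d/2}\Omega^{2K+1}\big),$$
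and the same bound holds in $L^2$. Also, $\operatorname{avg}_Uf_Q+\mathbf b(x)\cdot(x-x_U)$ is within $A$ of $f(x)$. Clipping does not increase the distance to $f(x)-\bar f$. Averaging the squared error over $x$ proves (b). ∎

## B Proof of Lemma 2

Let $r_j=M^{-j\delta}$ and $B_j=Mr_j^{\beta-1}$. The field $\mathbf b_0=0$ has error $O(B_0)$. Suppose that $\mathbf b_j$ has error $O(B_j)$ and that
$$r_{j+1}\ge r_*M^{2(d+3)\delta/\omega}.\tag{B.1}$$
On a fresh sub-grid compute (3.2) with $K=1$, the field $\mathbf b_j$, and $t\asymp M^{-\delta}/B_j$. Then $\Omega\lesssim M^{-\delta}$ and $mt\to\infty$. Since $Mr_j^\beta\to\infty$, we also have $t\ll r_{j+1}$ and $Nt^d\le1$.

Partition $[0,1]^d$ into cubes of side $\asymp r_{j+1}$. On each cube, let the $i$-th coordinate of $\mathbf b_{j+1}$ be the average of $D_{QQ'}/t$ over the edges of direction $i$ inside it. The quantity $(f_{Q'}-f_Q)/t$ is an average of $\partial_if$. The bias is therefore
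$$O(Mr_{j+1}^{\beta-1}+\Omega^3/t)=O(B_{j+1}).$$
Since $1/t\lesssim M^{2\delta}B_{j+1}$, Lemma 1(a) bounds the $L^q$ norm of the fluctuation by a constant times
$$N^{-1}t^{-1-d/2}r_{j+1}^{-d/2}\lesssim M^{(d+2)\delta}B_{j+1}(r_*/r_{j+1})^{\omega/2}\le M^{-\delta}B_{j+1}.$$
Markov's inequality with $q$ large and a union bound show that $\mathbf b_{j+1}$ has error $O(B_{j+1})$ with probability $1-O(1/M)$.

Stop when (B.1) fails, and take $r=r_j$. Since $r_*\ge1/M$, there are at most $1/\delta$ rounds. ∎

## C Proof of Lemma 3

Partition $[0,1]^d$ into cubes of side $s\asymp(M^2N)^{-1/(2\beta+d)}$. Put $\tau=Ms^\beta\asymp(Ns^d)^{-1/2}$ and $\tau'=\tau\sqrt{\log M}$, which is the claimed rate. By (2.1) and $N\le n$, we have $ms\to\infty$ and $\tau'\to0$.

Fix a cube $Q$, with normalized inner product and norm on its grid points. Consider the polynomials of degree at most $l$ in $x-x_Q$ with coefficients in $\tau\mathbb Z\cap[-M,M]$. There are $M^{O(1)}$ of them. By Taylor's theorem, one of them, $P_0$, is within $O(\tau)$ of $f$ plus an integer on $Q$. Let $\widehat P$ maximize $\operatorname{Re}\langle\mathrm e(y),\mathrm e(P)\rangle$ over this set, and put $\Delta=\mathrm e(\widehat P)-\mathrm e(P_0)$. Then
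$$\|\mathrm e(\widehat P)-\mathrm e(f)\|^2-\|\mathrm e(P_0)-\mathrm e(f)\|^2\le2\operatorname{Re}\langle\mathrm e(y)/a_1-\mathrm e(f),\Delta\rangle\lesssim\tau'\|\Delta\|.$$
By Hoeffding's inequality and a union bound, the last step holds on all cubes with probability $1-M^{-C}$, for any chosen $C$. Hence $\|\Delta\|\lesssim\tau'$.

Let $P$ be $\widehat P-P_0$ rescaled to the unit cube. Before rescaling it is $O(M)$-Lipschitz. Since $M/m\to0$ and $ms\to\infty$, it follows that $\int\mathrm e(P)\to1$.

If $l\ge1$, van der Corput's bound [17, Proposition 2.1] states that $|\int\mathrm e(P)|\lesssim\lambda^{-1/l}$, where $\lambda$ is the sum of the absolute values of the nonconstant coefficients of $P$. So $\lambda$ stays bounded. By compactness, $\sup|P-k|\to0$ for suitable integers $k$, and this also holds when $l=0$.

Now $|\mathrm e(P)-1|\ge4|P-k|$. Equivalence of norms on polynomials of degree at most $l$ gives $\sup|P-k|\lesssim\tau'$.

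Thus on each closed cube, $\widehat P$ is within $O(\tau')$ of $f$ plus an integer. Comparing neighbouring cubes at a common point aligns these integers. Finally, subtract the value of the estimate at one point and clip to $[-CM,CM]$, which makes the failure event negligible. ∎

## D Proof of Lemma 4

For small $c$ we have $g_\theta\in\mathcal H(\beta,M/2)$, so $f\in\mathcal H(\beta,M)$. On the grid, the functions $\varphi(x/r-v)$ are orthogonal to each other and to constants, and have mean square $\asymp r^d$. Estimate $\theta_v$ by the sign of the corresponding coefficient of $\widehat f$, and let $\epsilon\in[0,1]$ be the fraction of errors. Bessel's inequality gives $\|\widehat f-g_\theta\|_*\gtrsim A\sqrt\epsilon\ge A\epsilon$.

By Pinsker's inequality, the $v$-th estimate errs with probability at least $\frac12-\sqrt{I(\theta_v;y)/2}$. Hence $\mathbb E\epsilon\ge1/4$. Since $\|\xi\|_\infty=o(A)$, the claim follows. ∎

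## E Proof of Lemma 5

Let $\xi'$ be an independent copy of $\xi$. Put $\Phi=\xi-\xi'$ and $\psi(u)=\sum_{k\ne0}a_k^2\,\mathrm e(ku)$. The noise density mod 1 is $1+\sum_{k\ne0}a_k\mathrm e(ku)$, so
$$\mathrm{KL}\le\log(1+\chi^2)=\log\mathbb E\prod_x\big(1+\psi(\Phi(x))\big)\le\log\mathbb E\exp\sum_x\psi(\Phi(x)).$$
The function $g$ has cancelled. We fix $\xi'$ and average over $\xi$ one level at a time.

*One step.* For a cube $V$, let $\mathbb E_V$ average over a fresh draw of $(u_V,\mathbf v_V)$. Suppose that for each cube $V$ of a given level we have real functions $X_V,Y_V$ of $\Phi|_V$ such that, always,
$$|X_V|\le2^{-d},\qquad Y_V\ge0,\qquad\mathbb E_V[2^dX_V+4^dX_V^2]\le Y_V.$$
We claim that
$$\mathbb E\exp\sum_VX_V\le\mathbb E\exp\sum_VY_V.\tag{E.1}$$
Colour the cubes with $2^d$ colours by the parities of their indices. By Hölder's inequality it suffices to bound $\mathbb E\exp(2^d\sum X_V)$, with the sum over one colour. Each $\chi_V$ vanishes on the other cubes of its colour. So, given all remaining coefficients, these $X_V$ are independent. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E_Ve^{2^dX_V}\le e^{Y_V}$, and (E.1) follows.

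*Local spectral energy.* Let $w_k=e^{-4\pi^2\sigma_0^2(k^2-1)}$, so that $na_k^2\le Nw_k$. For a level 0 cube $Q$ define
$$Z_{Q,k}(\mathbf b)=\frac1n\sum_{x\in Q}\mathrm e\big(k(\Phi(x)+\mathbf b\cdot x)\big),\qquad\mathcal E_Q(B)=\sum_{k\ne0}w_k\int_{[-B,B]^d}|Z_{Q,k}(\mathbf b)|^2\,d\mathbf b,$$
and put $W_{Q,j}=N^2B_j^{-d}\,\mathcal E_Q(2(j+1)B_j)$. The function $Z_{Q,k}$ is $m$-periodic in each coordinate. By Parseval's identity, $|Z_{Q,k}|^2$ has integral $|Q|/n$ over $[0,m]^d$. Since $B_j\le m$,
$$0\le W_{Q,j}\lesssim N^2B_j^{-d}\,|Q|/n.\tag{E.2}$$
If $Q\subset V$, then $\chi_V=1$ on $Q$. Replacing $\mathbf v_V$ by $\mathbf v'$ therefore replaces $|Z_{Q,k}(\mathbf b)|$ by $|Z_{Q,k}(\mathbf b+\mathbf v'-\mathbf v_V)|$. Changing $u_V$ leaves it unchanged.

*Level 0.* Take
$$X_Q=\sum_{x\in Q}\psi(\Phi(x))=\sum_{k\ne0}na_k^2Z_{Q,k}(0),$$
so that $|X_Q|\lesssim N\ell_0^d\to0$. Averaged over $u_Q$, this has mean zero and second moment at most $N^2\sum_kw_k|Z_{Q,k}(0)|^2$. The shift $\mathbf v'-\mathbf v_Q$ lies in $[-2B_0,2B_0]^d$ and has density at most $(2B_0)^{-d}$. So (E.1) applies with $Y_Q=CW_{Q,0}$.

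*Level $j\ge1$.* Take $X_V=C\sum_{Q\subset V}W_{Q,j-1}$. By (E.2), $0\le X_V\lesssim N^2(\ell_j/B_{j-1})^d\to0$. Fubini's theorem gives
$$\mathbb E_V\,\mathcal E_Q(2jB_{j-1})\le\Big(\frac{2jB_{j-1}}{B_j}\Big)^d\mathcal E_Q(2jB_{j-1}+2B_j).$$
Hence $\mathbb E_VW_{Q,j-1}\lesssim W_{Q,j}$. Since $4^dX_V^2\le2^dX_V$, (E.1) applies with $Y_V=C'\sum_{Q\subset V}W_{Q,j}$.

After level $J$, the exponent is $O(N^2/B_J^d)$ by (E.2). This proves (a).

For (b), run the same argument on the given interval. At each level, only the first and last subintervals have lost their coefficients. For these, bound $X_V$ directly by $O(\zeta)$, and apply (E.1) to the others. The missing terms $W_{Q,j}$ are nonnegative and may be added back. At level $J$ only the direct bound remains, so the total is $O(\zeta)$. ∎

## F Proof of Lemma 6

We can generate $y_x$ from $y'_x$ by adding independent noise mod 1 with Fourier coefficients $pe^{-2\pi^2(\sigma^2-\sigma_1^2)k^2}$ for $k\ne0$. Its density is within $\epsilon\lesssim a_1e^{2\pi^2\sigma_1^2}$ of 1.

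If $\epsilon\le1/2$, two input laws $P,P'$ produce output densities that are at least $1/2$ and differ by at most $2\epsilon\,\mathrm{TV}(P,P')$. Their relative entropy is then at most
$$8\epsilon^2\,\mathrm{TV}(P,P')^2\le4\epsilon^2\,\mathrm{KL}(P\|P').$$
Together with data processing, this shows that the added noise contracts relative entropy by a factor $\min\{1,4\epsilon^2\}\le\gamma$.

Hence $I(\theta;y_x\mid O)\le\gamma I(\theta;y'_x\mid O)$, where $O$ denotes the observations at the other points. The right side is the information obtained by seeing $y'_x$ with probability $\gamma$. By the chain rule, we may replace the observations one at a time without decreasing the total information.

For the last claim take $\sigma_1^2=\sigma_0^2/2$. Each point of $\mathcal S$ in the cube contributes at most $A^2/(2\sigma_1^2)$, and the expected number of such points is $O(N\ell^d)$. ∎

## G Proof of Lemma 7

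Let $\lambda_j=10^{-j}\ell$. Let $\xi$ be the sum of the bumps $\chi((x-o)/(4\lambda_j))$ over $1\le j\le k$ and $o\in\lambda_j\mathbb Z^d$, with independent $U[0,1]$ coefficients. The size, Lipschitz and independence properties are immediate.

For $x\in\mathcal S$, each of the $k+1$ balls $B(x,\lambda_j)$, $0\le j\le k$, contains between 1 and $k$ points of $\mathcal S$. So for some $j=j(x)\ge1$,
$$\mathcal G_x:=\mathcal S\cap B(x,\lambda_j)=\mathcal S\cap B(x,\lambda_{j-1}).$$
The bump of scale $j$ nearest to $x$ equals 1 on $B(x,\lambda_j)$ and vanishes outside $B(x,5\lambda_j)$. On $\mathcal S$ it is therefore the indicator of $\mathcal G_x$, and its uniform coefficient gives the invariance.

If $\mathcal G_x$ meets $\mathcal G_{x'}$ and $j(x)\le j(x')$, then $\mathcal G_{x'}\subset B(x,3\lambda_{j(x)})$, so $\mathcal G_{x'}\subset\mathcal G_x$. The maximal sets $\mathcal G_x$ thus partition $\mathcal S$. ∎

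## H Proof of Lemma 8

We construct a random function with mean slope $\asymp\mu$, whose sign cannot be seen from two samples unless they are very close.

*The prior.* Let $\ell=M^{-(1-\delta)/\beta}$. Define $a,t$ by $a=(t/\ell)^\beta$ and $a^3/t=\mu$. For small $\delta$ we have $a=(\mu\ell)^{\beta/(3\beta-1)}\to0$, so $t\ll\ell$. Let $\varrho(u)=\min\{1,\max\{0,u\}\}$, and let $\Pi_1,\Pi_2$ be independent Poisson processes on $\mathbb R$ with rates $2/t$ and $1/t$. Set
$$g(x)=a\sum_{u\in\Pi_1}\varrho\Big(\frac{x-u}t\Big)-a\sum_{u\in\Pi_2}\varrho\Big(\frac{x-u}{2t}\Big)-\frac{\sin2\pi a}{2\pi t}\,x,$$
where the value at $x=0$ is subtracted from each term. Then $\mathbb Eg(x)=\mu'x$ with $\mu'=(a-\frac{\sin2\pi a}{2\pi})/t\asymp\mu$. Take $f=\theta g+\xi$, with $\theta$ a uniform sign and $\xi$ from Lemma 7.

With probability $1-o(1)$, every interval of length $t$ near $[0,1]$ contains $O(\log M)$ Poisson points. Combine this with Bernstein's inequality and a union bound over pairs of points in $t\mathbb Z\cap[0,1]$. With $s=|x-x'|/t$, we get for all $x,x'\in[0,1]$
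$$|g(x)-g(x')-\mu'(x-x')|\lesssim a\min\{s,\sqrt s\}\log M\le M^{1-\delta}|x-x'|^\beta\log M .$$
On this event $f\in\mathcal H(\beta,M)$. Also $\|f-\theta\mu'x\|_\infty\lesssim1+at^{-1/2}\log M=o(\mu)$, because
$$\mu^2t/a^2=(\mu^{4\beta-1}M^{\delta-1})^{1/(3\beta-1)}$$
is at least a positive power of $M$. It therefore suffices to prove that $I(\theta;y)\to0$.

*Reduction to clusters.* Apply Lemma 6 with $e^{-4\pi^2\sigma_1^2}=\rho:=M^\delta N\ell$. This is admissible because $\rho\to0$ and $\rho n/N\to\infty$. It gives $\gamma n\asymp N/\rho=M^{-\delta}/\ell$.

Split $\mathcal S$ into clusters at gaps longer than $\ell$. For large fixed $k$, all clusters have at most $k$ points with probability $1-o(1)$. Fix such an $\mathcal S$.

By Lemma 7, the Fourier coefficient $\mathbb E[\mathrm e(\sum q_xf(x))\mid\theta]$ vanishes unless the integer vector $\mathbf q$ sums to zero on each cluster. In that case it factorizes over the clusters, since they involve disjoint bumps and disjoint parts of $\Pi_1,\Pi_2$. Hence the data on different clusters are independent given $\theta$.

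*One cluster.* Let $\mathbf q$ be supported on one cluster, with $\sum q_x=0$. Put
$$G_t(u)=\sum_xq_x\,\varrho\Big(\frac{x-u}t\Big),\qquad\Psi(z)=\sin(2\pi az)-z\sin2\pi a .$$
Both $G_t$ and $G_{2t}$ have integral $\sum q_xx$. By Campbell's formula, $\mathbb E\,\mathrm e(\sum q_xg(x))$ has argument
$$\Theta_{\mathbf q}=\frac1t\Big(2\int\Psi(G_t)-\int\Psi(G_{2t})\Big).$$
Since $|\Psi(z)|\lesssim a^3(|z|+|z|^3)$, we always have $|\Theta_{\mathbf q}|\lesssim\mu\ell\|\mathbf q\|_1^3$.

Now suppose $\|\mathbf q\|_2^2=2$, so that $\mathbf q$ consists of $+1$ and $-1$ at two points. If they are at least $2t$ apart, then up to a common sign $G_t$ and $G_{2t}$ are trapezoids of height 1. As $\Psi(0)=\Psi(1)=0$, the two integrals are then $2t\int_0^1\Psi$ and $4t\int_0^1\Psi$, and so $\Theta_{\mathbf q}=0$. If the points are closer than $2t$, then $|\Theta_{\mathbf q}|\lesssim a^3$. Every other nonzero $\mathbf q$ with zero sum has $\|\mathbf q\|_2^2\ge4$.

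The noise multiplies the $\mathbf q$-th Fourier coefficient by $\rho^{\|\mathbf q\|_2^2/2}$. Under either sign, the density of the data on a cluster is thus at least $1/2$. By Parseval's identity, the $\chi^2$ divergence between the two densities is at most a constant times
$$\sum_{\mathbf q}\rho^{\|\mathbf q\|_2^2}\Theta_{\mathbf q}^2\lesssim\rho^2a^6\,\#\{\text{pairs closer than }2t\}+\rho^4\mu^2\ell^2 .$$

Summing over clusters and averaging over $\mathcal S$ gives
$$I(\theta;y)\lesssim o(1)+\rho^2a^6(\gamma n)^2t+\rho^4\mu^2\ell^2\gamma n\lesssim o(1)+N^2\mu^2t^3+M^{3\delta}N^4\mu^2\ell^5 .$$
Up to factors $M^{O(\delta)}$, the last two terms equal $(\mu/\mu_*)^{(6\beta+1)/(3\beta-1)}$ and $(\mu N^2/M^{5/(2\beta)})^2$. Both tend to zero for small $\delta$. ∎
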